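\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof and a Correction for Heterogeneous Stochastic Momentum ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits HSM-ADMM, a distributed method for stochastic nonconvex composite optimization due to Zhang, Xiong, Xu, You, and Shi. Their main theorem bounds the expected squared KKT residual by $\tilde{\mathcal{O}}(K^{-2/3})$ for arbitrary convex local regularizers. In that generality the theorem is false: we give a two-agent problem on which the squared residual is $\Omega(1/\ln^2K)$ for every choice of the algorithm's constants. We then prove the claimed rate, for the same algorithm and the same residual, under one additional assumption on the regularizers. It admits any common Lipschitz regularizer, any common compact convex constraint with interior, and agent-specific Lipschitz regularizers that are separable or polyhedral. The proof applies the basic identity of convex ADMM at the minimizer of a primal-dual envelope. It needs no augmented Lagrangian descent and no estimate of successive multiplier differences, and its Lyapunov function is nonnegative by construction.
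\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earning} from data spread over a network calls for methods in which each agent uses only its own samples and the messages of its neighbors. A standard model for $n$ agents on a connected graph is
\begin{equation}\label{eq:problem}
\min_{u\in\R^p}\ \sum_{i=1}^n\bigl(f_i(u)+h_i(u)\bigr),
\end{equation}
where $f_i(u)=\E[f_i(u,\xi_i)]$ is a smooth loss that may be nonconvex, and $h_i:\R^p\to\R\cup\{+\infty\}$ is a proper closed convex regularizer.

One line of work treats \eqref{eq:problem} in the primal domain. For a common regularizer, ProxGT \cite{proxgt} and DEEPSTORM \cite{deepstorm} combine gradient tracking with variance reduction, the latter through the STORM estimator \cite{storm}. A second line uses multipliers. Linearized ADMM with degree-dependent step sizes was analyzed for convex problems in \cite{aybat}. For nonconvex problems, STORM was combined with an augmented Lagrangian method in \cite{aw} and with centralized ADMM in \cite{smadmm}. Zhang \emph{et al.} \cite{source} brought these ingredients together in the Heterogeneous Stochastic Momentum ADMM (HSM-ADMM), and stated the rate $\tilde{\mathcal{O}}(K^{-2/3})$ for it \cite[Theorem~2]{source}. We know of no other analysis of this algorithm.

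The main obstacle in such analyses is that the dual step increases the augmented Lagrangian. For a constraint $Ax+By=0$ with smooth block $x$, the increase is usually bounded by primal differences under the condition $\range B\subseteq\range A$ \cite{wyz}. The proof in \cite{source} takes this route, although the condition fails for its splitting (Remark~\ref{rem:gaps}). Two other routes are closest to ours. Smoothed augmented Lagrangian methods \cite{zl,hza} handle polyhedral constraints by adding a proximal center to the algorithm and combining error bounds with a three-part potential. Lin \emph{et al.} \cite{lin} treat deterministic fixed-penalty ADMM with a Lipschitz regularizer and bounded level sets. They control the accumulated dual ascent by a subtransversality condition and weighted summation by parts. Neither result covers HSM-ADMM.

Our argument never forms the augmented Lagrangian. It uses two known ideas: the distance identity behind the analysis of convex ADMM \cite{hy}, and the use of a Moreau envelope as a Lyapunov function, due to Davis and Drusvyatskiy \cite{dd} and applied to primal-dual methods in \cite{hza}. The step that joins them is to place the multiplier error \emph{inside} the minimization that defines the envelope.

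The contributions are the following.
\begin{enumerate}
\item[(1)] \textbf{A Necessary Correction:} Theorem~2 of \cite{source} is false under its stated assumptions, even for a convex noiseless problem that has minimizers (Proposition~\ref{prop:counter}). It therefore cannot be proved at its literal strength.
\item[(2)] \textbf{The Claimed Rate:} We prove its conclusion after adding Assumption~\ref{as:reg} on the regularizers (Theorem~\ref{thm:main}). This assumption holds for the $\ell_1$-regularized problems that motivate \cite{source}. No bound on the iterates, the multipliers, the gradients of the losses, or the data heterogeneity is assumed.
\item[(3)] \textbf{A Short Proof:} One identity gives one pathwise descent inequality, which is added to the STORM recursion and summed. The dual-difference lemma, the lagged Lyapunov terms, and the matrix conditions on the parameters in \cite{source} are not needed.
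\end{enumerate}

Sections~\ref{sec:pre} and~\ref{sec:alg} recall the setting and the algorithm. Section~\ref{sec:conv} states the convergence results. Section~\ref{sec:ex} gives admissible regularizers and the counterexample, and Section~\ref{sec:con} closes the paper. All proofs are in the Appendix.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_P^2=x^\T Px$. For $x=(x_1,\dots,x_n)\in\R^{np}$, put $F(x)=\sum_if_i(x_i)$ and $H(x)=\sum_ih_i(x_i)$. The matrix $J=\mathbf{1}_n\otimes I_p$ copies a vector to all agents, and $J^\T$ sums over agents. Thus \eqref{eq:problem} minimizes $f+h$, where $f(u)=F(Ju)$ and $h(u)=H(Ju)$. The letter $C$ denotes a deterministic constant that may change from line to line. It may depend on the problem, the graph, the algorithm's constants, and the initial point, but not on the iteration.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

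\subsection{Graph Theory}
Let $d_i$ be the degree of node $i$, and let $M$ be an oriented incidence matrix with one row per edge. Summing $(a_i-a_j)^2\le2a_i^2+2a_j^2$ over the edges gives
\begin{equation}\label{eq:lap}
M^\T M\preceq2\diag(d_1,\dots,d_n).
\end{equation}

\subsection{Problem Formulation}
As in \cite{source}, problem \eqref{eq:problem} is written as the minimization of $F(x)+H(y)$ subject to $Ax+By=0$, where
\[
A=\begin{bmatrix}M\otimes I_p\\ I_{np}\end{bmatrix},\qquad
B=\begin{bmatrix}0\\ -I_{np}\end{bmatrix}.
\]
On a connected graph,
\begin{equation}\label{eq:ker}
Ax+By=0\iff x=y=Ju\ \text{for some }u\in\R^p.
\end{equation}
Taking orthogonal complements, we see that the system
\begin{equation}\label{eq:sys}
A^\T\lambda=a,\qquad B^\T\lambda=a'
\end{equation}
is solvable exactly when $J^\T(a+a')=0$. It then has a unique solution in $\mathcal{R}=\range[A\ B]$, and this solution is linear in $(a,a')$.

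\subsection{Assumptions}
The first four assumptions are those of \cite{source}.

\begin{assumption}[Network]\label{as:net}
The agents communicate over a connected undirected graph.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
There is $L>0$ with $\E\|\nabla f_i(u,\xi_i)-\nabla f_i(u',\xi_i)\|^2\le L^2\|u-u'\|^2$ for all $i,u,u'$.
\end{assumption}

\begin{assumption}[Lower Bound]\label{as:low}
$\inf(f+h)>-\infty$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
For all $i$ and $u$, the vector $\nabla f_i(u,\xi_i)$ has mean $\nabla f_i(u)$ and variance at most $\sigma^2$.
\end{assumption}

In particular, $\nabla F$ is $L$-Lipschitz. The next assumption is the one we add.

\begin{assumption}[Regularizers]\label{as:reg}
\begin{enumerate}
\item[(a)] There is a $\kappa$-Lipschitz map $\Gamma:\R^p\to\R^{np}$ such that $J^\T\Gamma(s)=s$ for all $s$, and
\[
s\in\partial h(u)\ \Longrightarrow\ \Gamma(s)\in\partial H(Ju).
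\]
\item[(b)] Either every $h_i$ is Lipschitz on $\R^p$, or the sets $\dom h_i$ are bounded and have a common interior point.
\end{enumerate}
\end{assumption}

Part (a) says that a subgradient of $\sum_ih_i$ can be divided among the agents in a Lipschitz way. For a common regularizer, equal shares $\Gamma(s)=Js/n$ work. Section~\ref{sec:ex} treats unequal regularizers.

\section{Algorithm Description}\label{sec:alg}

\subsection{Primal-Dual Updates}
Given $c_\rho,c_\eta,c_a>0$, set for $k\ge1$
\begin{gather*}
\rho_k=c_\rho k^{1/3},\qquad a_k=\min\{1,c_ak^{-2/3}\},\\
P=\frac{c_\eta}{c_\rho}\diag(d_1+1,\dots,d_n+1)\otimes I_p.
\end{gather*}
The diagonal entries of $\rho_kP$ are the weights $\eta_i^k=c_\eta(d_i+1)k^{1/3}$ of \cite{source}. We put $\rho_0=c_\rho$ so that the first step is defined. From any fixed $(x^0,\lambda^0)$, HSM-ADMM iterates
\begin{align*}
y^{k+1}&=\argmin_y\Bigl\{H(y)+\frac{\rho_k}{2}\Bigl\|Ax^k+By-\frac{\lambda^k}{\rho_k}\Bigr\|^2\Bigr\},\\
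x^{k+1}&=x^k-(\rho_kP)^{-1}\bigl(v^k-A^\T\lambda^k+\rho_kA^\T r^k\bigr),\\
\lambda^{k+1}&=\lambda^k-\rho_k(Ax^{k+1}+By^{k+1}),
\end{align*}
where $r^k=Ax^k+By^{k+1}$ and $v^k$ estimates $\nabla F(x^k)$. With $\Delta^k=x^{k+1}-x^k$ and $\mu^k=\lambda^k-\rho_kr^k$, these updates read
\begin{equation}\label{eq:step}
\begin{gathered}
g^k:=B^\T\mu^k\in\partial H(y^{k+1}),\\
A^\T\mu^k=v^k+\rho_kP\Delta^k,\qquad
\lambda^{k+1}=\mu^k-\rho_kA\Delta^k.
\end{gathered}
\end{equation}
If $c_\eta\ge2c_\rho$, then \eqref{eq:lap} shows that, on every graph,
\begin{equation}\label{eq:S}
S:=P-A^\T A\succeq I.
\end{equation}

\subsection{Stochastic Recursive Momentum}
The vector $v^0$ is a mini-batch gradient at $x^0$, of any size. With a fresh sample $\xi^{k+1}$ drawn after $x^{k+1}$ is computed,
\begin{align*}
v^{k+1}&=\nabla F(x^{k+1},\xi^{k+1})\\
&\quad+(1-a_{k+1})\bigl(v^k-\nabla F(x^k,\xi^{k+1})\bigr).
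\end{align*}
We denote the estimation error by $e^k=v^k-\nabla F(x^k)$.

\section{Convergence Analysis}\label{sec:conv}
Throughout this section, Assumptions~\ref{as:net}--\ref{as:reg} hold and $c_\eta\ge2c_\rho$. We fix the residual, record two elementary lemmas, and then turn to the descent inequality and the rate.

\subsection{Optimality Condition and Stationarity}
The Lagrangian is $\mathcal{L}(x,y,\lambda)=F(x)+H(y)-\langle\lambda,Ax+By\rangle$.

\begin{definition}[KKT Residual \cite{source}]
Let
\begin{align*}
R_k&=\dist^2\bigl(0,\partial\mathcal{L}(x^k,y^k,\lambda^k)\bigr)\\
&=\|\nabla F(x^k)-A^\T\lambda^k\|^2+\dist^2\bigl(B^\T\lambda^k,\partial H(y^k)\bigr)\\
&\quad+\|Ax^k+By^k\|^2.
\end{align*}
The $k$th iterate is \emph{$\epsilon$-stationary} if $\E R_k\le\epsilon$.
\end{definition}

\subsection{Key Lemmas}
In the convex theory one measures the distance to a KKT pair. We instead attach a reference multiplier to every $u\in\R^p$. Let $\Lambda(u)\in\mathcal{R}$ solve
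\begin{equation}\label{eq:Lambda}
A^\T\Lambda(u)=\nabla F(Ju),\qquad B^\T\Lambda(u)=\Gamma(-\nabla f(u)).
\end{equation}
This instance of \eqref{eq:sys} is solvable because $J^\T\nabla F(Ju)=\nabla f(u)$. Its right-hand sides are Lipschitz in $u$, so $\Lambda$ is Lipschitz, say with constant $\ell$. Define
\[
N_k(x,\lambda;u)=\frac{\rho_k}{2}\|x-Ju\|_P^2+\frac{1}{2\rho_k}\|\lambda-\Lambda(u)\|^2.
\]
The first lemma is the usual ADMM computation (cf.\ \cite{hy}), written for this reference pair.

\begin{lemma}\label{lem:id}
For every $u\in\R^p$,
\begin{align}\label{eq:id}
&N_k(x^{k+1},\lambda^{k+1};u)-N_k(x^k,\lambda^k;u)\notag\\
&=-\frac{\rho_k}{2}\bigl(\|\Delta^k\|_S^2+\|r^k\|^2\bigr)\notag\\
&\quad-\langle v^k-\nabla F(Ju),\,x^{k+1}-Ju\rangle\notag\\
&\quad-\langle g^k-\Gamma(-\nabla f(u)),\,y^{k+1}-Ju\rangle.
\end{align}
\end{lemma}

\textit{Proof:} See Appendix~A.

The second is the STORM recursion of \cite{storm}, which is also used in \cite{source}.

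\begin{lemma}\label{lem:storm}
For every $k\ge0$,
\begin{align}\label{eq:storm}
\E\|e^{k+1}\|^2&\le(1-a_{k+1})\E\|e^k\|^2\notag\\
&\quad+2L^2\E\|\Delta^k\|^2+2n\sigma^2a_{k+1}^2.
\end{align}
\end{lemma}

\textit{Proof:} See Appendix~B.

\subsection{Lyapunov Function and Descent Property}
Write $J^\T PJ=\tau I_p$, and let $\bar x=\tau^{-1}J^\T Px$ be the mean of the $x_i$ with weights $d_i+1$. The linear maps $x-J\bar x$ and $y-J\bar x$ vanish on the subspace \eqref{eq:ker}. Hence there is $\chi>0$, depending only on the graph, with
\begin{equation}\label{eq:chi}
\max\{\|x-J\bar x\|,\|y-J\bar x\|\}\le\chi\|Ax+By\|
\end{equation}
for all $x,y$. Put
\[
\theta=\frac{1}{2\kappa^2\chi^2},\qquad \nu=\sqrt{1+\chi^2+n/\theta},
\]
and $\varphi=f+h-\inf(f+h)$. Our Lyapunov function is
\begin{equation}\label{eq:Phi}
\Phi_k=\min_{u\in\R^p}\Bigl\{\frac{\tau}{\theta}\varphi(u)+N_k(x^k,\lambda^k;u)\Bigr\}\ \ge0.
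\end{equation}
The minimum is attained because the function in braces is proper, closed, and coercive.

\begin{lemma}\label{lem:descent}
There is a deterministic $k_0$ such that, for all $k\ge k_0$ and on every sample path,
\begin{align}\label{eq:descent}
\Phi_{k+1}-\Phi_k&\le-\frac{\rho_k}{8}\bigl(\|\Delta^k\|^2+\|r^k\|^2\bigr)\notag\\
&\quad+\frac{16\nu^2}{\rho_k}\|e^k\|^2+\frac{C}{k}.
\end{align}
\end{lemma}

\textit{Proof:} See Appendix~C.

\begin{remark}[Why No Dual Ascent Appears]
The constraint residual already has a negative sign in \eqref{eq:id}. At the minimizer in \eqref{eq:Phi}, convexity of $H$ makes the last inner product supply a further negative multiple of $\rho_k\|\bar x^k-u\|^2$. Nonconvexity of $F$ costs squares of the same quantities, but without the growing factor $\rho_k$.
\end{remark}

\subsection{Global Convergence Rate}

\begin{theorem}[Convergence Rate]\label{thm:main}
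Let Assumptions~\ref{as:net}--\ref{as:reg} hold, and choose
\begin{equation}\label{eq:par}
c_\eta\ge2c_\rho,\qquad c_ac_\rho^2>512\,\nu^2L^2.
\end{equation}
Then, from any initial point and for all $K\ge2$, HSM-ADMM satisfies
\[
\min_{1\le k\le K}\E R_k\le\frac1K\sum_{k=1}^K\E R_k\le\frac{C\ln K}{K^{2/3}}.
\]
In particular, an $\epsilon$-stationary iterate occurs within $\tilde{\mathcal{O}}(\epsilon^{-3/2})$ communication rounds and samples per agent.
\end{theorem}

\textit{Proof:} See Appendix~D.

\begin{remark}[Dependence on the Topology]
The step-size condition $c_\eta\ge2c_\rho$ involves no global information. The second condition in \eqref{eq:par} depends on the graph through $\nu$, and it can be met by increasing $c_a$ alone. It disappears if one takes $a_k=\min\{1,k^{-2/3}\ln(k+1)\}$. Indeed, in \eqref{eq:Psi} we then have $\gamma_k\to\infty$, while $C/k$ becomes $C\ln^2(k+1)/k$. With this momentum, $c_\rho=1$ and $c_\eta=2$ give the rate $\mathcal{O}(K^{-2/3}\ln^3K)$ on every connected graph. The constant in the rate still depends on the graph.
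\end{remark}

\section{Examples}\label{sec:ex}
The results of this section are not used in the proof of Theorem~\ref{thm:main}. They show what Assumption~\ref{as:reg} allows and why it cannot simply be deleted.

\begin{proposition}[Admissible Regularizers]\label{prop:ex}
Assumption~\ref{as:reg}(a) holds in each of the following cases:
\begin{enumerate}
\item[(i)] $h_i=w_ih_0$ for one function $h_0$ and weights $w_i>0$;
\item[(ii)] each $h_i$ is a sum of real-valued convex functions of single coordinates;
\item[(iii)] each $h_i$ is polyhedral, and $h$ is proper.
\end{enumerate}
\end{proposition}

\textit{Proof:} See Appendix~E.

Theorem~\ref{thm:main} thus applies to a common $\ell_1$, group, total-variation, or nuclear-norm penalty, with or without a common compact convex constraint that has interior points. It also applies to agent-specific penalties $\|G_iu-b_i\|_1$.

\begin{proposition}[Counterexample]\label{prop:counter}
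There is an instance of \eqref{eq:problem} with $n=p=2$ and $f_i(\cdot,\xi_i)\equiv0$ that has minimizers, satisfies Assumptions~\ref{as:net}--\ref{as:oracle}, and has the following property. For all $c_\rho,c_\eta,c_a>0$ and every initial point, there is $c>0$ such that
\[
\min_{1\le k\le K}R_k\ge\frac{c}{\ln^2(K+1)}\qquad\text{for all }K\ge1.
\]
\end{proposition}

\textit{Proof:} See Appendix~F.

\begin{remark}[The Earlier Proof]\label{rem:gaps}
Two steps in \cite{source} are not justified. Its Lemma~1 applies $\|w\|\le\|A^\T w\|$, which is valid on $\range A$, to $w=\lambda^{k+1}-\lambda^k$. This vector lies in $\range A$ only if all the $y_i^{k+1}$ coincide. Its Theorem~1 infers a lower bound for a Lyapunov function built on the augmented Lagrangian from Assumption~\ref{as:low}. That assumption controls neither the multiplier term nor the objective away from consensus.
\end{remark}

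\section{Conclusions}\label{sec:con}
The rate $\tilde{\mathcal{O}}(K^{-2/3})$ for HSM-ADMM fails for arbitrary convex regularizers. Under Assumption~\ref{as:reg}, it follows from the convex ADMM identity evaluated at the minimizer of one envelope. We do not claim that this assumption is the weakest possible. In particular, we leave open whether one of its two parts can be dropped while the other is kept.

\section*{Appendix}
In Appendices A and C we fix $k$ and drop it from the notation. We write $y=y^{k+1}$, $x^+=x^{k+1}$, $\lambda^+=\lambda^{k+1}$, and
\[
s_0=-\nabla f(u),\qquad w=\mu-\Lambda(u).
\]
By \eqref{eq:step} and \eqref{eq:Lambda},
\begin{equation}\label{eq:w}
A^\T w=v-\nabla F(Ju)+\rho P\Delta,\quad B^\T w=g-\Gamma(s_0).
\end{equation}

\subsection*{A. Proof of Lemma~\ref{lem:id}}
We have $\lambda-\Lambda(u)=w+\rho r$ and $\lambda^+-\Lambda(u)=w-\rho A\Delta$. After expanding the squares, the left side of \eqref{eq:id} becomes
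\begin{align*}
&\rho\langle P\Delta,x^+-Ju\rangle-\frac{\rho}{2}\|\Delta\|_P^2\\
&\qquad-\langle w,A\Delta+r\rangle+\frac{\rho}{2}\|A\Delta\|^2-\frac{\rho}{2}\|r\|^2.
\end{align*}
By \eqref{eq:ker}, $A\Delta+r=A(x^+-Ju)+B(y-Ju)$. Substituting this and using \eqref{eq:w} gives \eqref{eq:id}. \hfill$\blacksquare$

\subsection*{B. Proof of Lemma~\ref{lem:storm}}
Put $a=a_{k+1}$ and $\zeta(x)=\nabla F(x,\xi^{k+1})-\nabla F(x)$. Then
\begin{align*}
e^{k+1}&=(1-a)e^k+a\,\zeta(x^{k+1})\\
&\quad+(1-a)\bigl(\zeta(x^{k+1})-\zeta(x^k)\bigr).
\end{align*}
Given the earlier samples, the last two terms have mean zero, so their cross terms with $e^k$ vanish. By Assumptions~\ref{as:oracle} and~\ref{as:smooth}, their conditional second moments are at most $a^2n\sigma^2$ and $L^2\|\Delta^k\|^2$. The second moment of their sum is at most twice the sum of these bounds, and $(1-a)^2\le1-a$. \hfill$\blacksquare$

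\subsection*{C. Proof of Lemma~\ref{lem:descent}}
Let $u$ attain the minimum in \eqref{eq:Phi}, and put
\begin{gather*}
z=\bar x-u,\qquad D=\|\lambda-\Lambda(u)\|,\\
\omega=\bigl(\|\Delta\|^2+\|r\|^2+\theta\|z\|^2\bigr)^{1/2},\\
b=H(Ju)-H(y)+\langle g,y-Ju\rangle.
\end{gather*}
Here $b\ge0$ because $g\in\partial H(y)$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, each of $x$, $x^+$, and $y$ lies within distance
\begin{equation}\label{eq:near}
\|\Delta\|+\chi\|r\|+\sqrt n\,\|z\|\le\nu\omega
\end{equation}
of $Ju$.

\textbf{1. Optimality of $u$:}
Since $\|x-Ju'\|_P^2=\|x-J\bar x\|_P^2+\tau\|\bar x-u'\|^2$, the point $u$ minimizes over $u'$ the function
\[
h(u')+f(u')+\frac{\theta\rho}{2}\|\bar x-u'\|^2+\frac{\theta}{2\tau\rho}\|\lambda-\Lambda(u')\|^2.
\]
Replace $f$ by its quadratic upper model at $u$, and $\|\lambda-\Lambda(u')\|$ by $D+\ell\|u'-u\|$. Both upper bounds are exact at $u$, so $u$ is still a minimizer. The new function is $h$ plus a finite convex function. The convex sum rule therefore gives $s\in\partial h(u)$ with
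\begin{equation}\label{eq:s}
\|s-s_1\|\le\frac{\theta\ell D}{\tau\rho},\qquad s_1:=s_0+\theta\rho z.
\end{equation}

\textbf{2. Descent of the envelope:}
Let $q=\Gamma(s_1)-\Gamma(s_0)$. By Assumption~\ref{as:reg}(a), $J^\T q=\theta\rho z$ and $\|q\|\le\kappa\theta\rho\|z\|$. Writing $y-Ju=Jz+(y-J\bar x)$ and using \eqref{eq:chi}, we get
\begin{align*}
\langle q,y-Ju\rangle&\ge\theta\rho\|z\|^2-\theta\rho\kappa\chi\|z\|\|r\|\\
&\ge\frac{\theta\rho}{2}\|z\|^2-\frac{\rho}{4}\|r\|^2,
\end{align*}
by the choice of $\theta$. Since $\Gamma(s)\in\partial H(Ju)$,
\[
\langle g,y-Ju\rangle=b+H(y)-H(Ju)\ge b+\langle\Gamma(s),y-Ju\rangle.
\]
Together with \eqref{eq:s}, these inequalities give
\begin{align*}
\langle g-\Gamma(s_0),y-Ju\rangle&\ge b+\frac{\theta\rho}{2}\|z\|^2-\frac{\rho}{4}\|r\|^2\\
&\quad-\frac{CD}{\rho}\|y-Ju\|.
\end{align*}
By \eqref{eq:near}, the other inner product in \eqref{eq:id} has absolute value at most $(\|e\|+L\nu\omega)\nu\omega$. Since $0\le\rho_{k+1}-\rho_k\le c_\rho$, we also have
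\[
N_{k+1}(x^+,\lambda^+;u)\le N_k(x^+,\lambda^+;u)+C\omega^2.
\]
Now use $u$ as a trial point in $\Phi_{k+1}$. Lemma~\ref{lem:id} and \eqref{eq:S} yield
\begin{align}\label{eq:pre}
\Phi_{k+1}-\Phi_k&\le-\frac{\rho}{4}\omega^2-b+\nu\omega\|e\|+C\omega^2\notag\\
&\quad+\frac{CD}{\rho}\|y-Ju\|.
\end{align}

\textbf{3. Size of the multiplier error:}
Put $U=1+\rho\omega+\|e\|$. We show that
\begin{equation}\label{eq:D}
D\,\|y-Ju\|\le C(U\omega+b).
\end{equation}
By \eqref{eq:w} and \eqref{eq:near}, $\|A^\T w\|\le CU$. As $J^\T B^\T w=-J^\T A^\T w$, it follows that $\|J^\T g-s_0\|\le CU$. Hence $s_0$, and with it $B^\T w=g-\Gamma(s_0)$, has norm at most $C(U+\|g\|)$. The component of $w$ in $\mathcal{R}$ is linear in $(A^\T w,B^\T w)$. Its orthogonal component equals that of $\lambda^0$, because $\mu-\lambda^0$ and $\Lambda(u)$ lie in $\mathcal{R}$. Thus
\[
D\le\|w\|+\rho\|r\|\le C(U+\|g\|).
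\]
If the $h_i$ are Lipschitz, then $\|g\|\le C$, and \eqref{eq:D} follows from \eqref{eq:near}.

In the other case of Assumption~\ref{as:reg}(b), the vectors $u$, $y$, and $s_0$ are bounded, so $\|J^\T g\|\le CU$ and $H(Ju)\ge-C$. Moreover, $H\le C$ on a fixed ball with center $Ju_0$ and radius $\delta>0$. Maximizing the right side of
\[
H(y')\ge H(Ju)-b+\langle g,y'-Ju\rangle
\]
over $y'$ in this ball gives
\[
\delta\|g\|\le C+b+\langle J^\T g,u-u_0\rangle\le b+CU.
\]
So $D\le C(U+b)$, and \eqref{eq:D} follows from $\|y-Ju\|\le\min\{\nu\omega,C\}$.

\textbf{4. Conclusion:}
By \eqref{eq:D}, the last term of \eqref{eq:pre} is at most $C\omega^2+C(\omega+\omega\|e\|+b)/\rho$. Since $\rho_k\to\infty$ and $b\ge0$, for all $k$ beyond a deterministic index we obtain
\[
\Phi_{k+1}-\Phi_k\le-\frac{7\rho}{32}\omega^2+2\nu\omega\|e\|+\frac{C\omega}{\rho}.
\]
Finally,
\[
2\nu\omega\|e\|\le\frac{\rho\omega^2}{16}+\frac{16\nu^2\|e\|^2}{\rho},\quad
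\frac{C\omega}{\rho}\le\frac{\rho\omega^2}{32}+\frac{8C^2}{\rho^3},
\]
and $\rho^3=c_\rho^3k$. This proves \eqref{eq:descent}. \hfill$\blacksquare$

\subsection*{D. Proof of Theorem~\ref{thm:main}}
By \eqref{eq:step} and $B^\T A=-I$,
\begin{align*}
A^\T\lambda^{k+1}&=\nabla F(x^k)+e^k+\rho_kS\Delta^k,\\
B^\T\lambda^{k+1}&=g^k+\rho_k\Delta^k,\\
Ax^{k+1}+By^{k+1}&=r^k+A\Delta^k.
\end{align*}
Since $\nabla F$ is Lipschitz and $g^k\in\partial H(y^{k+1})$, this gives
\begin{equation}\label{eq:res}
R_{k+1}\le C\rho_k^2\bigl(\|\Delta^k\|^2+\|r^k\|^2\bigr)+C\|e^k\|^2.
\end{equation}
The primal-dual updates are Lipschitz in $(x^k,\lambda^k,v^k)$, so Lemma~\ref{lem:storm} and induction show that all iterates are square integrable. Thus $\E R_k$ is finite for $k\ge1$. So is $\E\Phi_k$, as a fixed trial point in \eqref{eq:Phi} shows. Define
\[
\Psi_k=\E\Phi_k+\frac{\rho_{k-1}}{32L^2}\E\|e^k\|^2\ \ge0.
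\]
Adding $\rho_k/(32L^2)$ times \eqref{eq:storm} to the expectation of \eqref{eq:descent}, and using $\rho_ka_{k+1}^2\le C/k$, we find for $k\ge k_0$ that
\begin{align}\label{eq:Psi}
\Psi_{k+1}-\Psi_k&\le-\frac{\rho_k}{16}\E\bigl[\|\Delta^k\|^2+\|r^k\|^2\bigr]\notag\\
&\quad-\frac{\gamma_k}{\rho_k}\E\|e^k\|^2+\frac{C}{k},
\end{align}
where
\[
\gamma_k=\frac{\rho_k^2a_{k+1}-\rho_k(\rho_k-\rho_{k-1})}{32L^2}-16\nu^2.
\]
The limit of $\gamma_k$ is $c_ac_\rho^2/(32L^2)-16\nu^2$, which is positive by \eqref{eq:par}. Hence \eqref{eq:res} and \eqref{eq:Psi} give $c>0$ such that, for all large $k$,
\[
\frac{c}{\rho_k}\E R_{k+1}\le\Psi_k-\Psi_{k+1}+\frac{C}{k}.
\]
Summing, and absorbing the finitely many earlier terms into the constant, gives $\sum_{k=0}^{K-1}\E R_{k+1}/\rho_k\le C\ln K$. Since $\rho_k\le c_\rho K^{1/3}$ in this sum, the theorem follows. \hfill$\blacksquare$

\subsection*{E. Proof of Proposition~\ref{prop:ex}}
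It suffices to construct $\Gamma$ on a set containing the range of $\partial h$. One can then extend each coordinate to a Lipschitz function on $\R^p$ and add $J(s-J^\T\Gamma(s))/n$.

(i) Take $\Gamma_i(s)=w_is/\sum_jw_j$.

(ii) Working coordinate by coordinate, assume $p=1$. For $u\in\R$ and $t\in[0,1]$, define $g(u,t)\in\partial H(Ju)$ from the one-sided derivatives by
\[
g_i(u,t)=(1-t)h_i'(u-)+t\,h_i'(u+).
\]
Any two of these vectors $g,g'$ are ordered componentwise, so $\|g-g'\|\le|J^\T g-J^\T g'|$. Thus $\Gamma(J^\T g):=g$ is well defined and $1$-Lipschitz. Every $s\in\partial h(u)$ equals $J^\T g(u,t)$ for some $t$.

(iii) The conjugates $H^*$ and $h^*$ are polyhedral, and
\[
h^*(s)=\min\{H^*(g):J^\T g=s\},
\]
with the minimum attained for $s\in\dom h^*$ \cite[Theorems~19.2 and~20.1]{rock}. The set of minimizers has the form $\{g:Gg\le t(s)\}$. Here $G$ is fixed, and $t(s)$ is affine in $(s,h^*(s))$ and so is Lipschitz on $\dom h^*$. Yen \cite{yen} proved that the projection of a fixed point onto $\{g:Gg\le t\}$ is Lipschitz in $t$, over those $t$ for which the set is nonempty. Hence the least-norm minimizer $\Gamma(s)$ is Lipschitz in $s$. If $s\in\partial h(u)$, then
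\[
H(Ju)+H^*(\Gamma(s))=h(u)+h^*(s)=\langle\Gamma(s),Ju\rangle,
\]
which means that $\Gamma(s)\in\partial H(Ju)$. \hfill$\blacksquare$

\subsection*{F. Proof of Proposition~\ref{prop:counter}}
We use a quantitative form of the classical fact that a sum of closed convex sets need not be closed. The function $\psi(t)=1/\ln\ln(t+3)$ is positive, decreasing, and convex on $[0,\infty)$, and it tends to zero. Join the two agents by an edge, and let $h_i$ be the support function of the closed convex set $Z_i$, where
\[
Z_1=\{(t,t'):t\ge0,\ t'\ge\psi(t)\},\qquad Z_2=\R\times\{0\}.
\]
Then $h_2$ is the indicator of $\{0\}\times\R$, and $h_1+h_2$ is the indicator of $\{0\}\times(-\infty,0]$. With $f_i\equiv0$, Assumptions~\ref{as:net}--\ref{as:oracle} hold and $u=0$ is a minimizer. Every subgradient of $H$ lies in $Z_1\times Z_2=\partial H(0)$.

\textbf{1. A small residual needs a huge multiplier:}
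Let $\varepsilon=\sqrt{R_k}$. Then $\|A^\T\lambda^k\|\le\varepsilon$, and some $g\in Z_1\times Z_2$ has $\|g-B^\T\lambda^k\|\le\varepsilon$. By \eqref{eq:ker},
\[
J^\T g=J^\T(g-B^\T\lambda^k)-J^\T A^\T\lambda^k,
\]
so $\|J^\T g\|\le3\varepsilon$. The second coordinate of $J^\T g=g_1+g_2$ is at least $\psi(\|g\|)$, and $\|g\|\le\|\lambda^k\|+\varepsilon$. Therefore
\begin{equation}\label{eq:lower}
\sqrt{R_k}\ge\min\bigl\{1,\tfrac13\psi(\|\lambda^k\|+1)\bigr\}.
\end{equation}

\textbf{2. The multipliers grow at most exponentially:}
The point $y^{k+1}$ is the proximal point of $H/\rho_k$ at $x^k+B^\T\lambda^k/\rho_k$. For a fixed $g^\circ\in\partial H(0)$, this nonexpansive map sends $g^\circ/\rho_k$ to $0$. Hence $\|y^{k+1}\|\le Cm_k$, where
\[
m_k=1+\|x^k\|+\|\lambda^k\|/\rho_k.
\]
Since $v^k=0$ and $\rho_k$ is nondecreasing, the other two updates give $m_{k+1}\le Cm_k$. Thus $\|\lambda^k\|\le\exp(Ck)$ for $k\ge1$, and \eqref{eq:lower} yields $R_k\ge c/\ln^2(k+1)$. \hfill$\blacksquare$

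\end{document}
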